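# Sampling and Counting Bounded Degree Spanning Trees to within O(log log B) of the Degree Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the counting and sampling versions of the BOUNDED DEGREE SPANNING TREE problem. The input is a simple undirected graph with positive edge weights and a degree upper bound $B_v\le B$ on each vertex. The weight of a tree is the product of its edge weights. Let $Z_k$ be the total weight of the spanning trees that exceed no bound by more than $k$. It is NP-hard to decide whether $Z_0>0$.

For some $c=O(\log\log(B+4))$, we give a randomized polynomial time algorithm that returns, with high probability, a number between $(1-\varepsilon)Z_0$ and $(1+\varepsilon)Z_c$. When $Z_0>0$, we also generate in expected polynomial time a random spanning tree with degrees at most $B_v+c$, so that no tree $T$ has probability above $(1+\varepsilon)w(T)/Z_0$. A small additive violation of the degree bounds is known to make the optimal cost attainable. These results show that it does the same for the partition function. The main technique is iterative relaxation of a maximum entropy program.

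## 1. INTRODUCTIONThe BOUNDED DEGREE SPANNING TREE COUNTING problem is the following. We are given a connected simple graph $G=(V,E)$ with $n$ vertices and $m$ edges, rational weights $w_e>0$, and integers $1\le B_v\le n$. Write $B=\max_vB_v$ and $w(T)=\prod_{e\in T}w_e$, and let $d_T(v)$ be the degree of $v$ in $T$. Define
$$Z_k=\sum\{\,w(T): T\text{ is a spanning tree with } d_T(v)\le B_v+k\text{ for all }v\,\}.$$
The task is to estimate $Z_0$, or to generate a feasible tree with probability $w(T)/Z_0$.

Without degree bounds, the matrix-tree theorem solves both tasks. When all bounds are 2, the feasible trees are the Hamiltonian paths, and both tasks are NP-hard. In optimization this obstacle disappears once the bounds may be violated slightly. Following Fürer and Raghavachari [11] and Goemans [12], Singh and Lau [18] found a tree with degrees at most $B_v+1$ that is as good as the best feasible tree. Their theorem concerns the largest term of $Z_0$. We ask about the whole sum.

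**QUESTION 1.1.** *Does a small additive violation of the degree bounds make counting and sampling tractable on every weighted graph?*

We show that a violation doubly logarithmic in $B$ is enough. In the following theorems $0<\varepsilon<1$, polynomial means polynomial in the input length and $1/\varepsilon$, and
$$c=40\log_2\log_2(B+4)+O(1).$$

**THEOREM 1.2.** *There is a randomized polynomial time algorithm which, with probability at least $1-2^{-n}$, returns $\hat Z$ with $(1-\varepsilon)Z_0\le \hat Z\le(1+\varepsilon)Z_c$.*

**THEOREM 1.3.** *There is a randomized algorithm which, if $Z_0>0$, runs in expected polynomial time and returns a spanning tree with degrees at most $B_v+c$. Every tree $T$ is returned with probability at most $(1+\varepsilon)w(T)/Z_0$.*

Theorem 1.3 has three immediate consequences.

- In an unweighted graph, the output has essentially as much min-entropy as a uniformly random feasible tree.
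- If $Z_c\le(1+\varepsilon)Z_0$, the output is within $O(\varepsilon)$ of the exact distribution in total variation.
- For polynomially bounded integer costs, take $w_e=n^{-n\cdot\mathrm{cost}(e)}$. There are at most $n^{n-2}$ trees, so with probability at least $1-2/n^2$ the output costs no more than the best feasible tree.

We assume nothing about the density, expansion or maximum degree of $G$. Some violation is necessary unless NP = RP. We do not obtain a violation independent of $B$, and we treat only upper bounds. The polynomials in the running times are very large.

### 1.1 Techniques

We replace the linear program of [18] by a concave program over distributions on trees. Its objective is entropy plus expected log-weight, less convex penalties on the degrees. A Bochner-type inequality shows that the program can be solved, provided the penalties acting on each edge have small total curvature. This allows gentle penalties at both ends of an edge, or a steep penalty at one end.

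The sampler perturbs the edge weights by a martingale until one tree remains, and it keeps the value of the program from falling. The difficulty is a vertex whose expected degree drifts too high. We can hold that expectation in place until few edges at the vertex are undecided, and then remove its constraint as in [18]. A trace inequality takes the place of token counting. However, holding a vertex costs $O(\log B)$ in the objective, and a gentle penalty near the bound does not pay that much.

We therefore give each vertex a *rank*. A vertex that drifts too high is promoted. It takes over its edges to vertices of lower rank and puts a steep penalty on them. By log-concavity this costs only a constant, however large its degree. The vertex can now drift further only by paying the steep penalty, or by gaining neighbors of at least its own rank. Because trees are sparse, those neighbors can afford to pay for the next promotion. The available payment doubles with each rank, so after $O(\log\log B)$ promotions it covers the cost of holding.

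### 1.2 Related Work

Removing a constraint that has few remaining variables goes back to Beck and Fiala [4], and it is the central step of [18]. Bansal [3] combined iterative rounding with a random walk to obtain concentration with violation two. These results do not bound the partition function.

Anari, Liu, Oveis Gharan and Vinzant [1] gave an approximation scheme for counting the bases of a matroid. For common bases of two matroids, Anari, Oveis Gharan and Vinzant [2] obtained a factor exponential in the rank. Approximation schemes were recently given by OpenAI [17] and by Chen and Liu [7]. On an unweighted graph of degeneracy $d$, these imply Theorem 1.2 with $c=d$, by counting each edge at only one endpoint. In general graphs $d$ can be linear in $n$. Dyer, Frieze and Jerrum [9] count Hamiltonian paths in dense graphs. We know of no published result giving Theorem 1.2 or 1.3 on general graphs.

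Several ingredients are adapted from earlier work. Section 2 uses the discrete Bochner method of Boudou, Caputo, Dai Pra and Posta [5], the positive semidefinite remainder of Kondratiev, Kuna and Ohlerich [15], and the rank two property of matroids behind [1]. Related Bochner and Brascamp–Lieb inequalities appear in [7] and in the work of Chen and Wang [8]. Changing one constraint at a time through a univariate inequality follows Gurvits [13]. Assigning each edge to one endpoint is due to Goemans [12], and our amortization resembles that of Brodal and Fagerberg [6] for dynamic orientations. The martingale on weights is a form of Eldan's stochastic localization [10].

### 1.3 Organization

Section 2 studies penalized distributions on trees. Section 3 defines the relaxation and shows how to evaluate it. Section 4 gives the sampling algorithm and proves Theorem 1.3. Section 5 derives Theorem 1.2.

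## 2. PENALIZED DISTRIBUTIONS

Write $X_e$ for the indicator of $e\in T$, $\delta(v)$ for the set of edges at $v$, and $y^+=\max(y,0)$. The *marginals* of a distribution are $x_e=\mathbb EX_e$, and $x(J)=\sum_{e\in J}x_e$. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. A number in $[0,1]$ used as their argument stands for a Bernoulli distribution.

Let $\mathcal B$ be the set of bases of a matroid on $E$. A *penalty* is a function
$$P(A)=\sum_J\varphi_J(|A\cap J|),\qquad A\subseteq E,$$
with the following properties.

- Any two of the sets $J\subseteq E$, called *blocks*, share at most one element.
- Each $\varphi_J:\mathbb Z\to\mathbb R$ is convex. Its *curvature* is
$$\gamma_J(k)=1-\exp\big(-\varphi_J(k)+2\varphi_J(k-1)-\varphi_J(k-2)\big)\in[0,1).$$
- For some *margin* $\beta\ge0$, every $e$ satisfies $\sum_{J\ni e}\sup_k\gamma_J(k)\le1-\beta$.

A *penalized distribution* on $\mathcal B$ has the form $\pi(T)\propto\mu(T)e^{-P(T)}$, where $\mu(T)=\prod_{e\in T}\mu_e$ and all $\mu_e>0$. An element in no block is *free*.

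**LEMMA 2.1.** *Let $\pi$ be a penalized distribution and $F:\mathcal B\to\mathbb R$. There are numbers $\xi_e=\xi_e(T)$, for $e\in T\in\mathcal B$, such that for every set function $g$,*
$$\operatorname{Var}F=\mathbb E\sum_{e\in T}\xi_e\,\big(F(T)-g(T-e)\big).\tag{1}$$
*Moreover, with $\gamma_J=\gamma_J(|T\cap J|)$,*
$$\operatorname{Var}F\ge\mathbb E\Big[\sum_{e\in T}\Big(1-\sum_{J\ni e}\gamma_J\Big)\xi_e^2+\sum_J\gamma_J\Big(\sum_{e\in T\cap J}\xi_e\Big)^2\Big].\tag{2}$$

PROOF. Let $\omega=e^{-P}$. For $U:\mathcal B\to\mathbb R$, let $\bar U(A)$ be the $\mu$-weighted average of $U$ over the bases containing $A$. Put
$$\nabla_eU=U(T)-\bar U(T-e),\qquad \xi_e=\frac{\omega(T-e)}{\omega(T)}\nabla_eU,\qquad \mathcal LU=\sum_{e\in T}\xi_e .$$
Grouping terms by $T-e$ shows that $\mathbb E\sum_e\xi_e\,g(T-e)=0$ for every $g$. Taking $g=\bar F$ gives
$$\mathbb E[F\,\mathcal LU]=\mathbb E\sum_{e\in T}\frac{\omega(T-e)}{\omega(T)}\nabla_eF\,\nabla_eU .$$
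So $\mathcal L$ is self-adjoint. Its kernel consists of the constants, because the basis exchange graph is connected. Choose $U$ with $\mathcal LU=F-\mathbb EF$. Then (1) holds, and $\operatorname{Var}F=\mathbb E(\sum_e\xi_e)^2$.

For distinct $e,f\in T$, let
$$m_{ef}=\frac{\omega(T)\,\omega(T-e-f)}{\omega(T-e)\,\omega(T-f)}.$$
This equals $1-\gamma_J$ if a block $J$ contains both elements, and 1 otherwise. The bracket in (2) is therefore $(\sum_e\xi_e)^2-\sum_{e\ne f}m_{ef}\xi_e\xi_f$. It remains to show that
$$\sum_T\sum_{e\ne f\in T}\mu(T)\,\omega(T-e-f)\,\nabla_eU\,\nabla_fU\ge0 .$$

We prove this separately for each set $A=T-e-f$. Draw an ordered pair $(e,f)$ completing $A$ to a basis, with probability proportional to $\mu_e\mu_f$. Shift $U$ to have mean zero for this draw, and put $a(e)=\bar U(A+e)=\mathbb E[U\mid e]$. Expanding gives
$$\mathbb E\big[(U-a(e))(U-a(f))\big]=\mathbb E\big(U-a(e)-a(f)\big)^2-\mathbb E[a(e)a(f)].$$
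As a quadratic form in $a$, the last expectation is a positive multiple of
$$\Big(\sum_C\sum_{e\in C}\mu_ea(e)\Big)^2-\sum_C\Big(\sum_{e\in C}\mu_ea(e)\Big)^2,$$
where $C$ ranges over the parallel classes after contracting $A$. This form has at most one positive eigenvalue, and it is positive on the constant vector. Since $\mathbb Ea(e)=0$, the vector $a$ is orthogonal to the constant vector in this form. Hence $\mathbb E[a(e)a(f)]\le0$. □

All terms in (2) are nonnegative, so we may keep whichever ones we need.

**LEMMA 2.2.** *Let $\pi$ be a penalized distribution with margin $\beta$ and marginals $x$.*

*(a) The walk that removes a uniformly random element of $T$ and completes the remainder according to $\pi$ has spectral gap at least $\beta/|T|$.*

*(b) If $a\in\mathbb R^E$ is supported on free elements, then $\operatorname{Var}(a\cdot X)\le4\sum_ex_e(1-x_e)a_e^2$.*

*(c) If all elements of $J$ are free, then $p(k)=\Pr[|T\cap J|=k]$ is log-concave and its support is an interval.*

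PROOF. (a) Take $g(A)=\mathbb E[F\mid T\supseteq A]$. By (1), (2) and Cauchy–Schwarz,
$$\beta\operatorname{Var}F\le\mathbb E\sum_{e\in T}(F(T)-g(T-e))^2.$$
The right side is $|T|$ times the Dirichlet form of the walk.

(b) Take $F=a\cdot X$ and $g(A)=\sum_{e\in A}a_e$. The same argument gives $\operatorname{Var}F\le\sum_ex_ea_e^2$. The complement of $T$ has a penalized distribution on the dual matroid, so also $\operatorname{Var}F\le\sum_e(1-x_e)a_e^2$. Splitting $a$ according to whether $x_e\le1/2$ gives
$$\operatorname{Var}F\le2\sum_e\min(x_e,1-x_e)a_e^2\le4\sum_ex_e(1-x_e)a_e^2 .$$

(c) Let $Y=|T\cap J|$. An exchange changes $Y$ by at most one, so the support is an interval. Fix $k$ in the support and $z,\alpha\in(0,1)$. Multiply $\pi$ by $f(Y)$, where $f(k+j)=z^j/j!$ and $f(k-j)=\alpha^j$ for $j\ge0$. The result is a penalized distribution with a new block $J$. Its curvatures are $\gamma_J(k+1)=1-\alpha z$ and $\gamma_J(k+j)=1/j$ for $j\ge2$.

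Apply Lemma 2.1 with $F=(Y-k)^+$ and $g(A)=(|A\cap J|-k)^+$, and keep only the term of the block $J$ in (2). This gives
$$\operatorname{Var}F\le\mathbb E\big[\mathbf 1_{Y>k}/\gamma_J(Y)\big].$$
As $\alpha\to0$, we obtain $\mathbb E[F(F-1)]\le(\mathbb EF)^2$ for the law $\Pr[F=j]\propto p(k+j)z^j/j!$. Dividing by $z^2$ and letting $z\to0$ gives $p(k)p(k+2)\le p(k+1)^2$. □

Part (c) lets us make a penalty arbitrarily steep at constant cost, without changing any marginal.

**LEMMA 2.3.** *Let $P$ be a penalty, $J$ a set of free elements, $Y=|T\cap J|$, and $b$ an integer. Let $q$ be a distribution with full support on $\mathcal B$ and $\mathbb E_qY\le b-1$. For every $s\ge2$ there is a distribution $q'$ with the same marginals as $q$ such that*
$$H(q')-\mathbb E_{q'}\big[P+s(Y-b)^+\big]\ \ge\ H(q)-\mathbb E_q\big[P+2(Y-b)^+\big]-2 .$$

PROOF. Let $\Gamma(t)$ be the maximum of $H-\mathbb E[P+t(Y-b)^+]$ over distributions with the marginals of $q$. Since $q$ has full support, so does the maximizer $q_t$. Hence $q_t\propto\mu\,e^{-P-t(Y-b)^+}$ for some product weights $\mu$. The function $\Gamma$ is convex, with subgradient $-\mathbb E_{q_t}(Y-b)^+$ at $t$.

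Let $p$ be the law of $Y$ under $q_t$. By Lemma 2.2(c), both $p(k)e^{t(k-b)^+}$ and $p(k)$ are log-concave with interval support. The mean is at most $b-1$, so if $p(b)=0$ then $(Y-b)^+=0$ always.

Otherwise let $\rho=p(b)/p(b-1)$. For $j\ge1$ we have $p(b-j)\le\rho^{-j}$ and $p(b+j)\le(\rho e^{-t})^j$. Since $1\le\mathbb E(b-Y)\le\sum_jj\rho^{-j}$, we get $\rho<3$. Therefore, for $t\ge2$,
$$\mathbb E_{q_t}(Y-b)^+\le\sum_jj(3e^{-t})^j\le9e^{-t}.$$
Integrating gives $\Gamma(s)\ge\Gamma(2)-2$. □

## 3. AN ENTROPY RELAXATION

Later iterations of the algorithm face a more general problem than the first, so we define the relaxation in that generality.

**Parameters.** Put $s_j=2^{j+2}$. Let $R$ be the least positive integer such that
$$s_{R-1}\ge200(4+\ln M),\qquad\text{where } c=40R+104\text{ and } M=B+c .\tag{3}$$
Then $R=\log_2\log_2(B+4)+O(1)$ and $s_{R-1}=O(\log(B+4))$.

Let $Q$ be a power of two of polynomial magnitude with
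$$Q\ge n^2+nR+\sum_e|\ln w_e|+20/\varepsilon .$$
Put $\Lambda=4Q$ and $\eta=Q^{-2}$. We also use $\tau=Q^{-k_1}$, $\theta=Q^{-k_2}$ and $\zeta=Q^{-k_3}$. The integers $k_1<k_2<k_3$ are sufficiently large absolute constants, chosen in this order.

**States.** A *state* $\mathcal S$ consists of the following.

- A partition of $E$ into chosen, deleted and undecided edges. We write $E^*$ for the undecided edges and $N_v=|\delta(v)\cap E^*|$. The family $\mathcal B$ of spanning trees that respect the decisions must be nonempty. It is the set of bases of a matroid.
- A rank $r(v)\in\{0,\dots,R\}$ for each vertex.
- A *prediction* $z_e\in\{\zeta,2\zeta,\dots,1-\zeta\}$ for each $e\in E^*$.
- A positive *multiplier* $L(T)$, defined on all spanning trees, with $\ln L$ affine in $X$.

Let $W$ be the set of vertices $v$ with more than $B_v+c$ undeleted edges. A vertex outside $W$ no longer needs a degree constraint. Let $W_R$ be the set of vertices of rank $R$ in $W$, and put $b_v=B_v+40r(v)$. We subtract three nonnegative quantities from the log-weight of a tree.

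**The penalty.** A vertex $v$ of rank 0 has one block, consisting of its edges to other vertices of rank 0, with $\varphi(k)=((k-b_v)^+)^2/8$. A vertex $v$ of rank $0<j<R$ has one block, consisting of its edges to vertices of lower rank, with $\varphi(k)=s_j(k-b_v)^+$. A vertex of rank $R$ has no block. Let $P$ be the sum over these blocks.

Two blocks share at most one edge because $G$ is simple. An edge lies in two blocks only if both ends have rank 0, and then each curvature is at most $1/4$. Thus $P$ is a penalty with margin $e^{-s_{R-1}}\ge1/\mathrm{poly}(n)$. Every edge at a vertex of rank $R$ is free.

**The reserve.** An edge whose ends have ranks $i$ and $j$ has *price* 0 if $\min(i,j)=0$. Otherwise its price is $s_{\min(i,j+1)}+s_{\min(j,i+1)}$. Define
$$\mathrm{Res}(T)=3\sum_{v:\,r(v)\ge1}s_{r(v)}-\sum_{e\in T}\mathrm{price}(e).$$
The price is at most $3s_{\min(i,j)}$. Rooting $T$ and charging each edge to its child endpoint shows that $\mathrm{Res}(T)\ge0$.

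**The debt.** Let $\ell_e(T)=-\ln z_e$ if $e\in T$, and $\ell_e(T)=-\ln(1-z_e)$ otherwise. Put
$$\kappa_e=\eta+\sum_{v\in e\cap W_R}\frac{16}{N_v},\qquad A(N)=192\sum_{i=1}^N\min\Big(\frac1i,\frac{\sqrt M}{i^{3/2}}\Big)\le192(3+\ln M),$$
and define
$$\mathrm{Debt}(T)=\sum_{e\in E^*}\kappa_e\ell_e(T)+\sum_{v\in W_R}A(N_v).$$

**The program.** Let $\Theta=\ln(wL)-P-\mathrm{Res}-\mathrm{Debt}$. Every term except $P$ is affine in $X$. The *value* $\Psi(\mathcal S)$ is the maximum of
$$\Phi(q)=H(q)+\mathbb E_q\Theta-\Lambda\sum_{v\in W}\Big(\big(x(\delta(v))-b_v-38\big)^+\Big)^2\tag{4}$$
over distributions $q$ on $\mathcal B$, where $x$ denotes the marginals of $q$. We call the quantity subtracted last the *wall*. The Gibbs variational principle gives, for every $q$,
$$\Phi(q)\le H(q)+\mathbb E_q\Theta\le\ln\sum_{T\in\mathcal B}w(T)L(T).\tag{5}$$

In the initial state all edges are undecided, $r\equiv0$, $z\equiv1/2$ and $L\equiv1$. Call its value $\Psi_0$. If $Z_0>0$, the distribution $w(T)/Z_0$ on feasible trees has no penalty, reserve or wall, and its debt is $\eta m\ln2$. Hence
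$$\Psi_0\ge\ln Z_0-1/Q.\tag{6}$$

**LEMMA 3.1.** *The value $\Psi(\mathcal S)$ can be estimated within $\zeta/4$, with failure probability at most $p$, in time polynomial in $Q$, $\log(1/p)$, and the encoding lengths of the input and the state.*

PROOF. For $y\le n$ we have $-\Lambda(y^+)^2=\min_{0\le\lambda\le2\Lambda n}(\lambda^2/(4\Lambda)-\lambda y)$. By the minimax theorem, $\Psi$ is the minimum over $\lambda\in[0,2\Lambda n]^W$ of the convex function
$$\frac{\|\lambda\|^2}{4\Lambda}+\ln\sum_{T\in\mathcal B}\exp\Big(\Theta(T)-\sum_{v\in W}\lambda_v\big(d_T(v)-b_v-38\big)\Big).$$

The summands define a penalized distribution. Its margin is inverse polynomial and its least probability is $e^{-\mathrm{poly}}$. By Lemma 2.2(a), the lazy version of the walk samples it in polynomial time, to exponentially small total variation error. Polynomially many bits of arithmetic suffice. The same holds after any further edges are chosen or deleted. The reduction from counting to sampling [14] therefore evaluates the function at any $\lambda$ to inverse polynomial accuracy.

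A sampled tree also gives an estimate of the gradient with polynomial norm and negligible bias. The box has polynomial diameter, so projected stochastic gradient descent [16] reaches expected error $\zeta/16$ in polynomial time. By Markov's inequality, each run has error at most $\zeta/8$ with probability at least $1/2$. Make $O(\log(2/p))$ runs, evaluate each result within $\zeta/8$, and return the least value. □

## 4. A +O(log log B) SAMPLING ALGORITHM

The algorithm uses four kinds of moves.

- A *decision* chooses or deletes one undecided edge, keeping $\mathcal B$ nonempty.
- A *promotion* increases one rank below $R$ by one.
- An *update* changes one prediction.
- A *branch* on $e\in E^*$ has two outcomes, and requires $\theta<z_e<1-\theta$. It replaces $z_e$ by $z_e+\theta$ or by $z_e-\theta$, and multiplies $L$ by $\exp(\ell_e^{\rm old}-\ell_e^{\rm new})$.

There are polynomially many moves from any state. In Figure 1, all values are estimated by Lemma 3.1.

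> **Sampling Algorithm**
>
> 1. Start from the initial state.
> 2. While $E^*\ne\emptyset$, for at most $12Q/\zeta$ iterations:
>    - (a) If a decision or promotion lowers the value by at most $\eta$, perform it.
>    - (b) Otherwise, if an update raises the value by at least $\zeta$, perform it.
>    - (c) Otherwise, if both outcomes of some branch raise the value by at least $\zeta$, select one of them by a fair coin.
>    - (d) Otherwise, fail.
> 3. If $E^*=W=\emptyset$, return the chosen edges. Otherwise, fail.

**Figure 1: One run of the algorithm. Runs are repeated until one succeeds.**

Call a state *tame* if $\Psi\ge-2Q$ and $\sum_Tw(T)L(T)\le e^{2Q}$, where the sum is over all spanning trees. The following key lemma is proved in Sections 4.1–4.3.

**LEMMA 4.1.** *In a tame state, $E^*=\emptyset$ implies $W=\emptyset$. If $E^*\ne\emptyset$, then one of the following holds.*

*(a) A decision or promotion lowers $\Psi$ by at most $\eta/2$.*

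*(b) An update raises $\Psi$ by at least $2\zeta$.*

*(c) Both outcomes of some branch raise $\Psi$ by at least $2\zeta$.*

We first derive the guarantee of the algorithm from this lemma.

**THEOREM 4.2.** *If $\Psi_0\ge-Q-1$, the algorithm takes expected polynomial time and returns a spanning tree with degrees at most $B_v+c$. It returns each $T$ with probability at most $e^{3/Q}w(T)e^{-\Psi_0}$.*

PROOF. Step 3 enforces the degree bounds. A run makes polynomially many estimates, on states of polynomial length. We arrange that all are accurate except with probability $e^{-3Q}$.

Suppose they are accurate. Step (a) occurs at most $m+nR\le Q$ times, and each occurrence lowers $\Psi$ by at most $2\eta$. Every other step raises $\Psi$ by at least $\zeta/2$. So $\Psi\ge\Psi_0-2/Q\ge-2Q$ throughout.

A branch multiplies $L(T)$ by $(z_e\pm\theta)/z_e$ or by $(1-z_e\mp\theta)/(1-z_e)$, according as $e\in T$ or not. Hence $L(T)$ is a martingale of mean 1 for every fixed $T$. The martingale $\sum_Tw(T)L(T)$ starts below $e^Q$. By the maximal inequality, it ever exceeds $e^{2Q}$ with probability at most $e^{-Q}$.

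Thus, with probability at least $1-2e^{-Q}$, all estimates are accurate and all states are tame. In that event, Lemma 4.1 excludes Step (d). Also (5) gives $\Psi\le2Q$, so Steps (b) and (c) occur at most $10Q/\zeta$ times. The run therefore reaches $E^*=\emptyset$ and succeeds.

If a run with accurate estimates returns $T$, then its final state has $\mathcal B=\{T\}$. By (5), $w(T)L(T)\ge e^{\Psi_0-2/Q}$. The final $L(T)$ has mean 1, so Markov's inequality gives
$$\Pr[\text{a run returns }T]\le e^{2/Q}w(T)e^{-\Psi_0}+e^{-3Q}.$$
We have $w(T)e^{-\Psi_0}\ge e^{-2Q}$ and $Q\ge20$. Dividing by the success probability gives the claim. □

If $Z_0>0$, then (6) gives $\Psi_0\ge-Q+1$. Theorem 1.3 now follows from Theorem 4.2 and (6), since $e^{4/Q}\le1+\varepsilon$.

### 4.1 Characterizing optimal solutions

Fix a tame state. Let $q$ maximize (4), and let $x$ be its marginals.

**LEMMA 4.3.** *The distribution $q$ is a penalized distribution with penalty $P$. Every $v\in W$ satisfies $x(\delta(v))\le b_v+39$ and $N_v\ge64$.*

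PROOF. Entropy has infinite slope at zero, and the other terms of (4) are continuously differentiable. So $q$ has full support. The first-order conditions say that $\ln q-\Theta$ is affine in the degrees, which proves the first statement.

By (5) and tameness, the wall is at most $4Q=\Lambda$. Hence $x(\delta(v))\le b_v+39$. In particular, $v$ has at most $B_v+40R+39$ chosen edges. It has more than $B_v+40R+104$ undeleted edges, so $N_v\ge64$. □

This proves the first assertion of Lemma 4.1. From now on, assume that $E^*\ne\emptyset$ and that (a) and (b) fail. We shall prove (c).

We have $\mathbb E_q\ell_e=H(x_e)+\mathrm{KL}(x_e\|z_e)$. The allowed prediction $z'$ nearest to $x_e$ satisfies
$$\mathrm{KL}(x_e\|z')\le\frac{(x_e-z')^2}{z'(1-z')}\le2\zeta .$$
Since $\kappa_e\ge\eta$ and (b) fails,
$$\mathrm{KL}(x_e\|z_e)\le4\zeta/\eta\qquad\text{for all }e\in E^*.\tag{7}$$
For $k_3$ large, Pinsker's inequality gives $|x_e-z_e|\le\theta^3$. Next, $H(y)\le\min(1,2\sqrt y)$, and $x(\delta(v))\le M$ for $v\in W$. Cauchy–Schwarz and (7) give, for $v\in W$,
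$$\sum_{e\in\delta(v)\cap E^*}\mathbb E_q\ell_e\le3\min\big(N_v,\sqrt{N_vM}\big).\tag{8}$$

**CLAIM 4.4.** *Every $e\in E^*$ has $\tau<x_e<1-\tau$.*

PROOF. Otherwise one value of $X_e$ has probability $p\le\tau$. Let $q'$ be $q$ conditioned on the other value, and write $F(q)=H(q)+\mathbb E_q\Theta$. The chain rule and (5) give
$$F(q)\le H(p)+(1-p)F(q')+2Qp .$$
Since $F(q)\ge-2Q$, we get $F(q')\ge F(q)-O(\sqrt\tau+Q\tau)$. The wall changes by $O(\Lambda n^3\tau)$. Thus $\Phi(q')\ge\Psi-\eta/2$ for $k_1$ large.

Now make the corresponding decision on $e$. Terms that disappear from the debt or the wall can only help. Consider an endpoint that stays in $W_R$, and let $N$ be its old value of $N_v$. Its coefficient rises from $16/N$ to $16/(N-1)$, an increase of at most $32/N^2$. Since $q'\le2q$, (8) bounds the resulting loss by
$$192\min(1/N,\sqrt M/N^{3/2})=A(N)-A(N-1).$$
The fall in $A(N_v)$ pays for this loss. So (a) holds, a contradiction. □

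### 4.2 Promoting a vertex

**CLAIM 4.5.** *Every $v\in W\setminus W_R$ has $x(\delta(v))<b_v+37$.*

PROOF. Suppose not. Let $j=r(v)$ and $b=b_v$. We show that promoting $v$ does not lower $\Psi$. We keep the marginals equal to $x$, so the wall cannot increase. The blocks of the other vertices only shrink, so their penalties cannot increase either.

First remove the old penalty of $v$. Let $Y_0$ be the number of tree edges in its old block. That penalty is at least $s_j(Y_0-b)^+-32$. For $j=0$ this is the inequality $y^2/8\ge4y-32$.

Next consider the reserve. Every edge at $v$ outside the old block leads to a vertex of rank at least $\max(j,1)$. Its price therefore rises by at least $s_j$. No price falls, and the first sum in the reserve rises by at most $6s_j$. So far, $\Theta(T)$ has gained at least
$$s_j(Y_0-b)^++s_j(d_T(v)-Y_0)-32-6s_j\ \ge\ s_j(d_T(v)-b)^+-32-6s_j .$$

Now subtract a further $2(d_T(v)-b)^+$. Since $\mathbb E_q(d_T(v)-b)^+\ge37$ and $s_j\ge4$, the expected gain is still at least
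$$37(s_j-2)-32-6s_j\ \ge\ s_j+2.\tag{9}$$
There are two cases.

1. *$j+1<R$.* The new block $J$ of $v$ is disjoint from all other blocks of the new state. Let $Y=|T\cap J|$. The amount just subtracted covers a penalty of $2(Y-b-40)^+$. By Lemma 4.3, $\mathbb E_qY\le b+39$. Lemma 2.3 raises the slope from 2 to $s_{j+1}$ at cost at most 2. It preserves the marginals, and hence all other terms of (4).

2. *$j+1=R$.* There is no new block, but $v$ enters $W_R$. By (8) and (3), the expected debt rises by at most $48+192(3+\ln M)\le s_j$.

In both cases (9) covers the cost. So (a) holds, a contradiction. □

### 4.3 A counting argument

Only the vertices of $W_R$ can now be near the wall. We look for an edge that their degrees predict poorly.

Let $\mathbf d=(d_T(v))_{v\in W_R}$, and let $C$ be its covariance matrix under $q$. For $e\in E^*$ define
$$\nu_e=x_e(1-x_e),\qquad \mathbf c_e=\operatorname{Cov}(\mathbf d,X_e),\qquad \lambda_e=\Big(C+\frac{I}{2\Lambda}\Big)^{-1}\mathbf c_e,\qquad \rho_e=\frac{\mathbf c_e\cdot\lambda_e}{\nu_e}\ge0 .$$

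**CLAIM 4.6.** *Some $e\in E^*$ has $\rho_e\le\kappa_e/4$.*

PROOF. If $W_R=\emptyset$, then every $\rho_e$ is zero. Otherwise let $E_R$ be the set of undecided edges incident to $W_R$. These edges are free.

For any vector $y$, put $a_e=y\cdot\mathbf c_e/\nu_e$ on $E_R$ and $a_e=0$ elsewhere. Let $\sigma=\sum_{e\in E_R}(y\cdot\mathbf c_e)^2/\nu_e$. By Cauchy–Schwarz and Lemma 2.2(b),
$$\sigma=\operatorname{Cov}(y\cdot\mathbf d,\ a\cdot X)\le\sqrt{y^{\mathsf T}Cy}\,\sqrt{4\sigma}.$$
Thus $\sum_{e\in E_R}\mathbf c_e\mathbf c_e^{\mathsf T}/\nu_e\preceq4C$. Multiplying by $(C+I/(2\Lambda))^{-1}$ and taking traces gives
$$\sum_{e\in E_R}\rho_e\le4|W_R|.$$
On the other hand, each vertex of $W_R$ distributes 16 tokens among its undecided edges, so $\sum_{e\in E_R}\kappa_e\ge16|W_R|$. The claim follows. □

Fix such an edge $e$, and drop the subscript from $\nu,\lambda,\rho,\kappa$. By Lemma 4.3, $\eta\le\kappa\le1$. The branch on $e$ is allowed, by Claim 4.4 and $|x_e-z_e|\le\theta^3$. We show that both outcomes raise the value.

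Let
$$Y=X_e-x_e-\lambda\cdot(\mathbf d-\mathbb E\mathbf d).$$
Then $\mathbb EY=0$. Also $|Y|\le\mathrm{poly}(Q)$, because $\|\lambda\|\le2\Lambda\|\mathbf c_e\|$. The definition of $\lambda$ gives
$$\operatorname{Cov}(X_e,Y)=\nu(1-\rho),\qquad\operatorname{Cov}(\mathbf d,Y)=\frac{\lambda}{2\Lambda},\qquad\operatorname{Var}Y=\nu(1-\rho)-\frac{\|\lambda\|^2}{2\Lambda}.\tag{10}$$
For the outcome $z_e\pm\theta$, use the test distribution $q_t=(1+tY)q$ with $t=\pm\theta/\nu$. For $k_2$ large, $|tY|\le1/(2n)$. Below, "err" denotes a quantity of absolute value at most $\theta^3\,\mathrm{poly}(Q/\tau)$, for a fixed polynomial.

First evaluate the old objective at $q_t$. The first-order terms cancel because $q$ is optimal. Beyond first order, the entropy loses
$$\mathrm{KL}(q_t\|q)=\tfrac12t^2\operatorname{Var}Y+\mathrm{err}.$$
By Claim 4.5, the wall terms outside $W_R$ remain zero. Beyond first order, those in $W_R$ grow by at most $\Lambda\|t\lambda/(2\Lambda)\|^2$ in total. With (10), this gives
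$$\Phi(q_t)\ge\Psi-\frac{\theta^2}{2\nu}(1-\rho)+\mathrm{err}.\tag{11}$$

The branch changes both $L$ and the debt. Together these changes add $(1+\kappa)(\ell_e^{\rm old}-\ell_e^{\rm new})$ to $\Theta$. Under $q_t$, the edge $e$ has marginal $y=x_e\pm\theta(1-\rho)$. Since $|z_e-x_e|\le\theta^3$, Taylor expansion gives
$$\mathbb E_{q_t}\big[\ell_e^{\rm old}-\ell_e^{\rm new}\big]=\mathrm{KL}(y\|z_e)-\mathrm{KL}(y\|z_e\pm\theta)=\frac{\theta^2}{2\nu}(1-2\rho)+\mathrm{err}.$$

Combining this with (11), either outcome raises $\Psi$ by at least
$$\frac{\theta^2}{2\nu}\,(\kappa-\rho-2\kappa\rho)+\mathrm{err}\ \ge\ \frac{\theta^2\eta}{2}+\mathrm{err}.$$
Here we used $\rho\le\kappa/4$, $\eta\le\kappa\le1$ and $\nu\le1/4$. The right side is at least $2\zeta$ when $k_2$, and then $k_3$, are large enough. This proves (c) and completes the proof of Lemma 4.1. □

## 5. A +O(log log B) COUNTING ALGORITHM

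Counting needs only the value of the initial state. The sampler serves as the proof that this value is not too large.

PROOF OF THEOREM 1.2. Use Lemma 3.1 to obtain an estimate $\hat\Psi$ that is within $1/Q$ of $\Psi_0$ with probability at least $1-2^{-n}$. Assume that it is accurate.

If $\hat\Psi<-Q$, return 0. This is correct because $Z_0>0$ would imply $\Psi_0\ge-Q+1$.

Otherwise Theorem 4.2 applies. Sum its bound over all spanning trees with degrees at most $B_v+c$. This gives $1\le e^{3/Q}Z_ce^{-\Psi_0}$. Together with (6),
$$e^{-2/Q}Z_0\le e^{\hat\Psi}\le e^{4/Q}Z_c .$$
Since $Q\ge20/\varepsilon$, a rational approximation of $e^{\hat\Psi}$ within a factor $e^{1/Q}$ is a valid answer. □

## 6. CONCLUDING REMARKS AND OPEN QUESTIONS

We have shown that iterative relaxation can preserve the partition function of spanning trees with degree upper bounds. The main open question is whether $c$ can be an absolute constant, or even 1 as in [18]. In our proof the dependence on $B$ comes only from the bound $A(N)=O(\log(B+4))$ on the cost of holding one vertex.

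Degree lower bounds are a second question. Claim 4.5 uses the fact that shrinking a block cannot increase its penalty, and this fails for lower bounds. It would also be useful to have a sampler with a practical running time.
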